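# Limits of Coding Across Files for Caching Devices in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless caches form a Poisson process in the plane and are filled independently of each other and of their locations. We ask how small the miss probability can be when a cache may store functions of several files. We construct a layered code and optimize it explicitly for every density and every popularity distribution. For large libraries it is optimal among all codes that are decoded through per-file shares, a class that contains every code treating the files separately. No linear code with a Poisson number of independently drawn packets per cache does better, even under optimal decoding. Compared with arbitrary codes it needs at most $2\ln 2$ times the storage, and it is optimal when the popularities avoid an explicit interval. In particular, for large libraries, uncoded placement is optimal among all codes exactly when none of its caching probabilities lies strictly between the extinction probability of a Poisson branching process and one. Finally, if each cache holds one linear combination, coding cannot reduce the expected number of caches that a client must contact below $\pi/4$ times the uncoded optimum. This proves the lower bound $\pi k/4$ for random access in DNA storage for every linear code of dimension $k$.

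## 1 Introduction

We study a library of files that is cached by wireless storage devices scattered over the plane. A client downloads from all devices within a fixed distance. A miss occurs if the downloaded data do not determine the requested file. Our aim is to find out how small the miss probability can be made when the devices are allowed to mix different files.

The starting point is the model of Avrachenkov, Bai and Goseling [1]. They optimize two families of strategies. In the first, all caches hold the same number of coded chunks of a given file. In the second, each cache holds a complete file with some probability. In both, a stored packet depends on one file only. This leaves open whether either family is close to what is possible at all.

Let us describe the difficulty. If whole files are placed at random, a client who reaches many caches receives duplicates. If files are coded, a client who reaches few caches receives packets that it cannot decode. We treat both clients with a *layered code*. Each cache assigns a random selection of files to layers $1,2,\dots$. It stores just enough combinations of layer $\ell$ for a client with $\ell$ caches to decode that layer, so the duplicates which that client would see take up no memory. We solve the resulting non-convex optimization problem explicitly (Theorem 1). Its value $P^*(C)$ is attained in the limit of large libraries, under a per cache capacity constraint (Theorem 2).

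Most of the paper concerns lower bounds. All of them assume that caches are filled independently of each other and of their positions.

* No linear code with a Poisson number of independent packets per cache beats $P^*(C)$, whatever the packet distribution and the decoder (Theorem 3).
* No code beats $P^*(C)$ if the client first recovers per-file shares and then decodes each file from its own shares, up to a term that vanishes with the failure probability of the first step (Theorem 5). The encoder is arbitrary here. The layered code is of this kind, so $P^*(C)$ is the exact asymptotic optimum of this class.
* No code at all beats $P^*(2C\ln 2)$ (Theorem 6). No code at all beats $P^*(C)$ if the popularities avoid an explicit interval (Theorem 7).

The last bound decides, at every density, for which large libraries the uncoded placement of [1] can be improved by any code (Theorem 8).

The inequality behind the first bound also applies to a client who contacts one cache after another until it can decode. With one packet per cache, this is the random access problem of DNA storage. We prove that every linear code of dimension $k$ needs at least $\pi k/4\approx0.7854k$ reads on average (Theorem 4). Known codes need about $0.7869k$ reads for large $k$ [13], so the optimal constant is now determined to within $0.2\%$.

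The paper is organized as follows. Section 2 reviews earlier work and Section 3 gives the model. Section 4 develops the layered code. Sections 5, 6 and 7 contain the lower bounds for linear, two-stage and arbitrary codes. Section 8 gives numerical examples and Section 9 discusses what remains open.

## 2 Related work

Coding of a single file for caches in the plane was studied in [3]. The optimal independent placement of whole files was found in [1] and by Błaszczyszyn and Giovanidis [2]. Elias and Błaszczyszyn [4] let every cache store combinations of fixed groups of files and optimize the groups by dynamic programming. This is the closest work on coding across files in the present model. Each of these papers optimizes within a chosen family of strategies. Choosing the share sizes of even one file is the difficult allocation problem of [5]. Placements that use the positions of the caches, as in [6], are outside our scope.

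Our construction adapts the layered binning of Puri, Pradhan and Ramchandran [9] for multiple descriptions. Ahmed and Wagner [10] combine uncoded data with binning under erasure distortion and prove optimality results when there is no excess rate. The telescoping of Han's inequality that we use comes from priority encoding [7] and multilevel diversity coding [8]. In those two problems the decodable files depend only on how many descriptions arrive. Here they also depend on which ones arrive.

Partial recovery from fountain codes under peeling decoding was studied by Sanghavi [20]. The random access problem was introduced in [11], with the lower bound $(k+1)/2$; see [12] for further bounds. Hofmeister, Bitar and Yaakobi [13] found the constant $\pi/4$ as an asymptotic lower bound for symmetric codes under peeling decoding. Bar-Lev, Elishco and Gabrys [14] extended it to optimal decoding of ensembles with uniformly random supports and independent coefficients. Theorem 4 needs no symmetry and holds for every $k$. Its key ingredient is the concavity of the expected rank of a Poisson sample, which Dughmi, Roughgarden and Yan [15] discovered in auction design.

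## 3 Model and Notation

The caches form a homogeneous Poisson process of density $\lambda$, and a client reaches those within distance $r$. With $x=\lambda\pi r^2$, it reaches $n$ caches with probability $w_n=e^{-x}x^n/n!$. We write $a_n=nw_n$.

The files $W_1,\dots,W_L$ are independent and uniform on $\mathbb F^N$, where $\mathbb F$ is a finite field and $N$ is the number of chunks. File $i$ is requested with probability $p_i>0$. Storage and entropy are measured in files. The capacity $C$ satisfies $0<C<L$.

**Assumption 1.** Cache $j$ draws a label $\Theta_j$. The labels are i.i.d. and independent of the files and of the cache positions. The content $X_j$ of the cache is a fixed function of $\Theta_j$ and the files. A client knows the labels of the caches it reaches.

A label distribution together with such a function is a *code*. The label records choices such as coding coefficients, and its size is not counted. A *per cache* constraint bounds the size of $X_j$ by $C$. An *average* constraint bounds the expected size by $C$. Our construction meets the former, and our lower bounds assume only the latter. A code is *per-file* if $X_j$ is a list of $L$ shares, the $i$-th of which depends only on $\Theta_j$ and $W_i$.

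For a set $A$ of caches with given labels, let $D(A)$ be the set of files that are functions of $X_A=(X_j)_{j\in A}$. With $[n]=\{1,\dots,n\}$, put
$$h_{i,n}=\Pr(i\in D([n])),\qquad y_{i,n}=1-h_{i,n},\qquad z_{i,n}=y_{i,n}^{1/n},\qquad z_{i,0}=1 .$$
We call $z_i=(z_{i,n})_{n\ge1}$ the *profile* of file $i$. The miss probability is
$$P_{\rm e}=\sum_{i=1}^L p_if(z_i),\qquad f(z)=\sum_{n\ge0}w_nz_n^n . \tag{1}$$

Storing file $i$ uncoded with probability $q$ gives the constant profile $1-q$ and $f=e^{-xq}$. The unique optimal choice is [1, Theorem 3]
$$\bar q_i=\min\Big\{1,\max\Big\{0,\frac1x\ln\frac{p_ix}{\bar\nu}\Big\}\Big\}, \tag{2}$$
where $\bar\nu>0$ is such that $\sum_i\bar q_i=C$.

To speak of large libraries we use the *$M$-fold library*. It has $M$ independent files of popularity $p_i/M$ for each $i$, and capacity $MC$.

**Lemma 1.** *For every code, $z_{i,n+1}\le z_{i,n}$.*

*Proof.* Finner's inequality [17] concerns events $E_1,\dots,E_{n+1}$ determined by $n+1$ independent variables, where $E_j$ does not depend on the $j$-th variable. It states that $\Pr(\bigcap_jE_j)\le\prod_j\Pr(E_j)^{1/n}$. Take $E_j=\{i\notin D([n+1]\setminus\{j\})\}$. All these events occur if $i\notin D([n+1])$. Hence $y_{i,n+1}\le y_{i,n}^{(n+1)/n}$. ∎

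The proof applies to any notion of decodability that is preserved when a cache is added.

Entropies are computed for fixed labels, and $\mathbb E$ averages over the labels. Let
$$H_n=\mathbb E\,H(X_{[n]}),\qquad \Delta_n=(n+1)H_n-nH_{n+1}.$$
Han's inequality [18] states that $\sum_{j\in A}H(X_{A\setminus j})\ge nH(X_A)$ if $|A|=n+1$. It also holds for conditional entropies. Thus $\Delta_n\ge0$. Since $H_n\le L$,
$$\sum_{n\ge1}\frac{\Delta_n}{n(n+1)}=\sum_{n\ge1}\Big(\frac{H_n}{n}-\frac{H_{n+1}}{n+1}\Big)=H_1\le C. \tag{3}$$

## 4 Layered Placement

We formulate the optimization problem in Subsection 4.1 and solve it in Subsection 4.2. In Subsection 4.3 we determine when the solution is uncoded. Subsection 4.4 constructs the code.

### 4.1 Formulation of the optimization problem

To a profile $1=z_0\ge z_1\ge\dots\ge0$ we assign the cost
$$c(z)=\sum_{n\ge1}\frac{z_{n-1}^n-z_n^n}{n}=\sum_{n\ge1}J_n(z_n),\qquad J_n(v)=\frac{1-v^n}{n}-\frac{1-v^{n+1}}{n+1}. \tag{4}$$
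The two sums agree after regrouping. The $n$-th term of the first sum will be the storage used by layer $n$. The second sum is the one that appears in the lower bounds. Note that
$$n(n+1)J_n(v)=1-(n+1)v^n+nv^{n+1}=\Pr\big(\mathrm{Bin}(n+1,1-v)\ge2\big). \tag{5}$$

**Problem 1.**
$$\min\ \sum_{i=1}^Lp_if(z_i)\quad\text{subject to}\quad\sum_{i=1}^Lc(z_i)\le C,\quad 1\ge z_{i,1}\ge z_{i,2}\ge\dots\ge0 .$$

Let $P^*(C)$ be the optimal value. The constant profile $1-q$ costs $q$, so restricting Problem 1 to constant profiles gives the uncoded problem.

### 4.2 Optimal solution

Let $m=\lceil x\rceil$. Since $a_{n+1}/a_n=x/n$, the sequence $a_n$ increases strictly up to $n=m$ and is non-increasing afterwards. Define
$$\Phi_n(u)=\sum_{j\ge0}a_{n+j}(1-u)^j,\qquad \Phi(u)=\max_{1\le n\le m}\Phi_n(u).$$
We have $\Phi_n\le\Phi_m$ for $n\ge m$. On $[0,1]$ the function $\Phi$ is continuous and decreases strictly from $x$ to $a_m$. For $\theta>0$ let $q^*(\theta)=\Phi^{-1}(\theta)$, with $q^*=1$ if $\theta\le a_m$ and $q^*=0$ if $\theta\ge x$. Define the profile $z(\theta)$ by
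$$1-z_n(\theta)=q_n(\theta)=\min\Big\{q^*(\theta),\ \frac{a_{\min\{n,m\}}}{\theta}\Big\}. \tag{6}$$

**Theorem 1.** *For every $\theta>0$, the profile $z(\theta)$ is the unique minimizer of $f+\theta c$. There is $\nu>0$ with $\sum_ic(z(\nu/p_i))=C$, and $z_i=z(\nu/p_i)$ is the unique solution of Problem 1.*

*Proof.* For any profile put $q_n=1-z_n$. For $0<u<1$ let $n(u)=\min\{n:q_n\ge u\}$, which may be infinite. From $1-z_n^n=\int_0^{q_n}n(1-u)^{n-1}du$ we obtain
$$1-f(z)-\theta c(z)=\int_0^1V_{n(u)}(u)\,du,\qquad V_n(u)=(1-u)^{n-1}\big(\Phi_n(u)-\theta\big),$$
where $V_\infty=\lim_nV_n=0$. Moreover,
$$V_n(u)-V_{n+1}(u)=(1-u)^{n-1}(a_n-\theta u). \tag{7}$$

We maximize the integrand pointwise. If $u>q^*$, all $V_n(u)$ with finite $n$ are negative, and the only maximizer is $n=\infty$.

If $u<q^*$, some $V_n(u)$ is positive, and $\theta<\Phi(u)\le a_m/u$. Discard the countably many $u$ for which $\theta u$ equals some $a_n$. Let $n_1$ be the first $n$ with $a_n>\theta u$. By (7) and unimodality, $V_n(u)$ increases up to $n_1$, then decreases, and finally increases to $0$. So the only maximizer is $n_1$.

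These maximizers are the values $n(u)$ of the profile (6). This proves the first claim. The function $c(z(\theta))$ is continuous. It equals $1$ for $\theta\le a_1$ and $0$ for $\theta\ge x$, so $\nu$ exists. The profiles $z(\nu/p_i)$ use the full capacity and uniquely minimize $\sum_i(p_if(z_i)+\nu c(z_i))$. Hence they uniquely solve Problem 1. ∎

From now on $\theta_i=\nu/p_i$ and $\Lambda(\theta)=\min_z(f(z)+\theta c(z))$. The proof gives a supporting line of $P^*$ at every $C\in(0,L)$, so $P^*$ is convex and continuous there. It also shows that the $M$-fold library has the same optimal value $P^*(C)$.

### 4.3 Structure of the optimal solution

Let $\eta$ be the smallest positive root of $\eta=e^{-x(1-\eta)}$. This is the extinction probability of a branching process with Poisson$(x)$ offspring. It equals $1$ if $x\le1$. Put
$$\theta^*=xe^{-x\eta}=a_1/\eta .$$

**Lemma 2.** *If $a_1<\theta<\theta^*$, then $0<q_1(\theta)<q_2(\theta)$. Otherwise $z(\theta)$ is constant.*

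*Proof.* The claim is immediate if $x\le1$ or $\theta\le a_1$. Otherwise let $u=a_1/\theta<1$. By (6), the profile is constant if $q^*\le u$, and $0<q_1<q_2$ if $q^*>u$.

Since $\Phi_1(u)=xe^{-xu}$, we have $V_1(u)=\theta(ue^{x(1-u)}-1)$. This is positive exactly when $u>\eta$, that is, when $\theta<\theta^*$. In that case $q^*>u$. In the opposite case $V_1(u)\le0$. By (7), the sequence $V_n(u)$ is first non-increasing and then increases to $0$. So all its terms are non-positive, and $q^*\le u$. ∎

### 4.4 Construction of the code

Fix profiles $z_i=1-q_i$ that are constant from index $m$ on, and a number $\beta>0$. Put
$$C_\ell=\sum_i\frac{z_{i,\ell-1}^\ell-z_{i,\ell}^\ell}{\ell},\qquad r_\ell=\Big\lceil C_\ell+\sqrt{2\beta C_\ell}+\beta\Big\rceil,\qquad \ell=1,\dots,m .$$
Regard each file as an element of the field of size $Q=|\mathbb F|^N$. Cache $j$ draws independent uniform marks $\xi_{j,i}\in(0,1)$. It assigns file $i$ to layer $\ell$ if $q_{i,\ell-1}<\xi_{j,i}\le q_{i,\ell}$. For each $\ell$ it stores $r_\ell$ linear combinations of the files in layer $\ell$, with independent uniform coefficients.

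**Theorem 2.** *Let $C'=\sum_ic(z_i)$ and $\delta=2me^{-\beta}+L/Q$. Every cache stores at most $C'+\sqrt{2m\beta C'}+m(\beta+1)$ files' worth of data. With probability at least $1-n\delta$, a client with $n$ caches recovers all files in layers $1,\dots,n$ of these caches. Hence $P_{\rm e}\le\sum_ip_if(z_i)+x\delta$.*

*In particular, for the $M$-fold library with $Q\ge M^2$, there are layered codes with per cache capacity $MC$ for which $\delta\to0$ and $\limsup_{M\to\infty}P_{\rm e}\le P^*(C)$.*

*Proof.* The storage bound follows from the Cauchy–Schwarz inequality.

The client decodes the layers $\ell\le\min\{n,m\}$ in increasing order. The unknowns at step $\ell$ are the files whose lowest layer among the $n$ caches is $\ell$. For a set $B$ of $k\ge1$ caches, let $Z_B$ count the unknowns that lie in layer $\ell$ of no cache outside $B$. Files contribute to $Z_B$ independently. File $i$ contributes with probability
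$$z_{i,\ell}^{n-k}\big(z_{i,\ell-1}^k-z_{i,\ell}^k\big)\le k\int_{z_{i,\ell}}^{z_{i,\ell-1}}v^{n-1}dv\le k\int_{z_{i,\ell}}^{z_{i,\ell-1}}v^{\ell-1}dv .$$
Thus $\mathbb EZ_B\le kC_\ell$. By Bernstein's inequality, a sum of independent Bernoulli variables with mean at most $\mu$ exceeds $\mu+\sqrt{2\mu s}+s$ with probability at most $e^{-s}$. So $\Pr(Z_B>kr_\ell)\le e^{-k\beta}$. The probability that this happens for some $B$ is at most $\min\{1,(1+e^{-\beta})^n-1\}\le2ne^{-\beta}$.

If it happens for no $B$, Hall's theorem matches the unknowns to distinct stored combinations in which they occur. The determinant of the matched square system is then a non-zero polynomial in the coefficients. Its degree is the number of unknowns. By the Schwartz–Zippel lemma, the probability that it vanishes at some step is at most $L/Q$. This proves the bound $n\delta$. File $i$ lies in none of the layers $1,\dots,n$ of the $n$ caches with probability $z_{i,n}^n$, which gives the bound on $P_{\rm e}$.

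For the last claim take $\beta=\ln M$ and the optimal profiles for capacity $C-M^{-1/3}$, and use the continuity of $P^*$. ∎

## 5 Linear Codes with Independent Packets

In this section a packet is any linear combination of the $LN$ chunks of the library, and we identify it with its coefficient vector. A chunk can be decoded exactly when its unit vector lies in the span of the received packets. We first prove a rank inequality and then draw two consequences.

### 5.1 A rank inequality

Let $\mu$ be a finitely supported probability measure on $\mathbb F^k$, where $\mathbb F$ may now be any field. Draw a Poisson$(t)$ number of independent vectors from $\mu$. Let $\rho(t)$ be their expected rank, and let $y_j(t)$ be the probability that their span does not contain the unit vector $e_j$.

**Lemma 3.** *For all $t>0$ and $s_1,\dots,s_k\ge0$,*
$$\rho(t)-t\rho'(t)\ge\sum_{j=1}^k\big(1-e^{-s_j}-s_jy_j(t)\big). \tag{8}$$
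*Moreover, $\int_0^\infty(\rho(t)-t\rho'(t))\,t^{-2}dt\le1$.*

*Proof.* Let $\mathcal V$ be a finite set containing the support of $\mu$ and the unit vectors. For $\sigma\in[0,\infty)^{\mathcal V}$ let $\Pi$ be a Poisson process on $\mathcal V$ with intensity $\sigma$, and put $R(\sigma)=\mathbb E\operatorname{rk}\Pi$.

We recall from [15] why $R$ is concave. For any function $g$ of the set $\Pi$, we have $\partial_v\mathbb Eg(\Pi)=\mathbb E[g(\Pi\cup\{v\})-g(\Pi)]$. Therefore
$$\partial_vR=\Pr(v\notin\operatorname{span}\Pi),\qquad \partial_v\partial_{v'}R=-\Pr(v\sim v').$$
Here $v\sim v'$ means that $v$ and $v'$ are non-zero and proportional modulo $\operatorname{span}\Pi$. For fixed $\Pi$ this is an equivalence relation on the vectors outside the span. Its indicator matrix consists of diagonal blocks of ones, so it is positive semidefinite. Hence $R$ is concave.

Now compare the code with the uncoded intensity $\sigma=\sum_js_j\delta_{e_j}$. The tangent plane of $R$ at $t\mu$ lies above $R$, so
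$$\sum_j(1-e^{-s_j})=R(\sigma)\le R(t\mu)+\nabla R(t\mu)\cdot(\sigma-t\mu)=\rho(t)+\sum_js_jy_j(t)-t\rho'(t).$$
This is (8). Finally, $(\rho-t\rho')/t^2=-(\rho/t)'$, so the integral equals $\rho'(0)\le1$. ∎

### 5.2 Miss probability

**Theorem 3.** *Suppose that each cache stores a Poisson$(CN)$ number of independent packets, drawn from an arbitrary distribution on $\mathbb F^{LN}$. Then $\sum_ic(z_i)\le C$, and hence $P_{\rm e}\ge P^*(C)$.*

*Proof.* Put $b=CN$, so that $n$ caches hold a Poisson$(nb)$ sample. Apply the argument of Lemma 1 to independent Poisson batches of mean $b/d$, for every integer $d\ge 1$. By continuity, $y_j(t)^{1/t}$ is non-increasing in $t$.

Let $j$ be a chunk of file $i$ and let $nb\le t\le(n+1)b$ with $n\ge1$. Then $y_j(t)\le z_{i,n}^{t/b}$. In (8) choose $s_j$ with $e^{-s_j}=z_{i,n}^{t/b}$, passing to the limit $s_j\to\infty$ if $z_{i,n}=0$. The $j$-th term is at least $1-(1+s_j)e^{-s_j}$, and
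$$\int_{nb}^{(n+1)b}\frac{1-(1+s_j)e^{-s_j}}{t^2}\,dt=\Big[-\frac{1-z_{i,n}^{t/b}}{t}\Big]_{nb}^{(n+1)b}=\frac{J_n(z_{i,n})}{b}.$$
For $t<b$ take $s_j=0$. Summing over $n$ and over all chunks, Lemma 3 gives $1\ge(N/b)\sum_ic(z_i)$. By Lemma 1 the profiles are feasible for Problem 1. ∎

### 5.3 Searching for a file

Now let $N=1$, and let every cache hold exactly one packet drawn from $\mu$. A client contacts caches in order of distance. Let $\tau_i$ be the number of caches it needs for file $i$. Without coding, the least value of $\sum_ip_i\mathbb E\tau_i$ is $(\sum_i\sqrt{p_i})^2$, by the square root rule [16].

**Theorem 4.** *For every field $\mathbb F$ and every finitely supported packet distribution on $\mathbb F^L$,*
$$\sum_{i=1}^Lp_i\,\mathbb E\tau_i\ \ge\ \frac\pi4\Big(\sum_{i=1}^L\sqrt{p_i}\Big)^2 .$$

*Proof.* We may assume that the left side is finite. Since $\int_0^\infty e^{-t}t^n/n!\,dt=1$, we have $\mathbb E\tau_i=\int_0^\infty y_i(t)\,dt$. In (8) take $s_i=\kappa p_it^2$, divide by $t^2$ and integrate. Using $\int_0^\infty(1-e^{-\alpha t^2})t^{-2}dt=\sqrt{\pi\alpha}$, we find
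$$1\ge\sqrt{\pi\kappa}\sum_i\sqrt{p_i}-\kappa\sum_ip_i\mathbb E\tau_i .$$
Choose $\kappa$ so that the first term on the right equals $2$. ∎

In the random access problem [11], the columns of a generator matrix with $k$ rows are read uniformly at random with replacement, until a requested information symbol can be decoded. Theorem 4 with $L=k$ and $p_i=1/k$ gives
$$\max_i\mathbb E\tau_i\ge\frac1k\sum_i\mathbb E\tau_i\ge\frac{\pi k}{4}$$
for every generator matrix, of any length and over any field.

## 6 Two-Stage Codes

We now allow arbitrary encoders and restrict the decoder. A code is *two-stage with tolerance $\delta$* if it has shares $U^n_{j,i}$, for $n\ge1$, with the following properties.

1. The share $U^n_{j,i}$ is a function of $\Theta_j$ and $W_i$, the same function for all $j$. Given the label, it is a function of $U^{n+1}_{j,i}$.
2. With probability at least $1-n\delta$ over the labels, $X_{[n]}$ determines all $U^n_{j,i}$ with $j\le n$ and $i\le L$.
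3. A client with $n$ caches obtains file $i$ only if $U^n_{1,i},\dots,U^n_{n,i}$ determine it.

Every per-file code is two-stage with $\delta=0$, for any number of chunks and any distribution of share sizes. The layered code is two-stage: its share is $W_i$ if $\xi_{j,i}\le q_{i,n}$, and is empty otherwise. The grouping of files in [4], with random coefficients and decoded group by group, is a third example.

We begin with one file. Let $e$ be a symmetric, non-negative function of finite lists of labels. Call it a *deficit* if $e(A)-e(A,b)$ is non-negative and does not increase when labels are added to $A$. The conditional entropy of a file given its shares is a deficit.

**Lemma 4.** *Let $B$ be a list of $n$ i.i.d. labels and let $b$ be a further independent label. For a deficit $e$, put $y=\Pr(e(B)>0)$. Then*
$$\mathbb Ee(B)+n\,\mathbb E[e(B)-e(B,b)]\le e(\emptyset)\,\varphi_n(y),$$
*where $\varphi_0(y)=y$ and $\varphi_n(y)=(n+1)y-ny^{(n+1)/n}$.*

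*Proof.* We use induction on $n$. The case $n=0$ is an identity. For $n\ge1$ write $B=(a,B')$ and $y(a)=\Pr(e(B)>0\mid a)$. The induction hypothesis for the deficit $e(a,\cdot)$ gives
$$\mathbb Ee(B)+(n-1)\,\mathbb E[e(B)-e(B,b)]\le\mathbb E\big[e(a)\varphi_{n-1}(y(a))\big].$$
The difference $e(B)-e(B,b)$ vanishes if $e(B)=0$, and is always at most $e(\emptyset)-e(b)$. By independence, its expectation is at most $y\,(e(\emptyset)-\mathbb Ee(a))$. The left side of the claim is therefore at most
$$y\,e(\emptyset)+\mathbb E\big[e(a)\big(\varphi_{n-1}(y(a))-y\big)\big].$$
For $0\le s\le1$ we have $\varphi_{n-1}(s)-y\le n(1-y^{1/n})s$. This is clear for $n=1$. For $n\ge2$ it is the arithmetic–geometric mean inequality $y+(n-1)s^{n/(n-1)}\ge ny^{1/n}s$. Since $0\le e(a)\le e(\emptyset)$ and $\mathbb Ey(a)=y$, the total is at most $e(\emptyset)\,(y+ny(1-y^{1/n}))$. ∎

**Theorem 5.** *Every two-stage code with tolerance $\delta$ and average capacity $C$ has $P_{\rm e}\ge P^*(C+2L\sqrt\delta)$.*

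*Proof.* In this proof let $z_{i,n}^n$ be the probability that $U^n_{1,i},\dots,U^n_{n,i}$ do not determine $W_i$. These profiles are non-increasing, by property 1 and the argument of Lemma 1. Also $P_{\rm e}\ge\sum_ip_if(z_i)$.

Fix $n$, let $A=[n+1]$, and write $U_j=(U^n_{j,i})_{i\le L}$. Then
$$H(X_{A\setminus j})\ge H(U_{A\setminus j})+H(X_{A\setminus j}\mid U_A)-H(U_{A\setminus j}\mid X_{A\setminus j}),$$
$$H(X_A)\le H(U_A)+H(X_A\mid U_A).$$
The subtracted term has expectation at most $n\delta L$. Han's inequality, conditioned on $U_A$, gives
$$\Delta_n\ge\mathbb E\Big[\sum_{j\in A}H(U_{A\setminus j})-nH(U_A)\Big]-n(n+1)\delta L .$$
The files are independent, so the expectation splits into a sum over $i$. Apply Lemma 4 to the conditional entropy of $W_i$ given its shares. By (5), the $i$-th term is at least $1-\varphi_n(z_{i,n}^n)=n(n+1)J_n(z_{i,n})$.

Insert this in (3) for $n\le k$, and use $J_n\le1/(n(n+1))$ for $n>k$. We obtain
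$$\sum_ic(z_i)\le C+k\delta L+\frac{L}{k+1}.$$
Take $k=\lfloor\delta^{-1/2}\rfloor$, or let $k\to\infty$ if $\delta=0$. ∎

Theorems 2 and 5 together give the following.

**Corollary 1.** *Consider two-stage codes for the $M$-fold library whose tolerance tends to zero as $M\to\infty$, with file size $Q\ge M^2$. Their smallest limiting miss probability is $P^*(C)$. This holds under both the average and the per cache constraint, and the layered code attains it.*

## 7 Arbitrary Codes

We now restrict neither the encoder nor the decoder. Subsection 7.1 gives a bound for all libraries. Subsection 7.2 gives an exact result under a condition on the popularities. Subsection 7.3 settles when coding helps.

### 7.1 A general bound

For disjoint sets $A$ and $B$ of caches, $I(X_A;X_B)\ge|D(A)\cap D(B)|$, and the sets $D(A)$ and $D(B)$ are independent. Also $H(X_A)\ge|D(A)|$. Hence
$$H_{k+l}\le H_k+H_l-\sum_ih_{i,k}h_{i,l},\qquad H_n\ge\sum_ih_{i,n}. \tag{9}$$

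**Theorem 6.** *Every code with average capacity $C$ has $P_{\rm e}\ge P^*(2C\ln2)$.*

*Proof.* Two successes in $n+1$ trials require one success in the first $n$ trials, and another within $n$ trials after the first. So (5) gives $n(n+1)J_n(z_{i,n})\le h_{i,n}^2$. By (9) with $k=l=n$,
$$\sum_iJ_n(z_{i,n})\le\frac{2}{n+1}\Big(\frac{H_n}{n}-\frac{H_{2n}}{2n}\Big)=\frac2{n+1}\sum_{k=n}^{2n-1}\frac{\Delta_k}{k(k+1)} .$$
Sum over $n$. The $k$-th term receives total weight $\sum_{(k+1)/2\le n\le k}2/(n+1)\le2\ln2$. By (3), $\sum_ic(z_i)\le2C\ln2$. ∎

### 7.2 Exact optimality

Inequality (9) is exact for the layered code when the number of caches is doubled. To pass from two caches to three we need a further argument. When a single file is considered we drop its index and write
$$u=z_1,\qquad v=z_2,\qquad \Gamma=(u-v)^2(u+2v).$$

**Lemma 5.** *For every code there are numbers $t_1,\dots,t_L$ with $\Delta_2\ge\sum_it_i$ such that, for each file,*
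$$t\ge1-3y_2+2y_3\qquad\text{and}\qquad t\ge1-3v^2+2v^3-\Gamma/2 .$$

*Proof.* For $j=1,2$ let $d_i(j)=\Pr(i\in D(\{j,3\})\mid\Theta_j)$. With $\xi$ an independent uniform variable on $(0,1)$, define
$$T=\big\{i\in D(\{1,2\}):\min\{d_i(1),d_i(2)\}\ge\xi\big\},\qquad t_i=\Pr(i\in T).$$
By symmetry, $\Delta_2=\mathbb E\,I(X_1;X_2)+2\,\mathbb E\,I(X_1;X_3\mid X_2)$. The function $g_j(S)=H(W_S\mid X_j)$ is non-decreasing and submodular, and
$$I(X_1;X_3\mid X_2)\ge g_2\big(D(\{1,2\})\cap D(\{2,3\})\big).$$
Given $\Theta_1$ and $\Theta_2$, the set on the right contains each $i\in D(\{1,2\})$ with probability $d_i(2)$. By Lovász [19], among random sets with prescribed inclusion probabilities $d_i$, the set $\{i:d_i\ge\xi\}$ minimizes the expectation of any submodular function. Hence $\mathbb E\,I(X_1;X_3\mid X_2)\ge\mathbb Eg_2(T)=\mathbb Eg_1(T)$. By submodularity of entropy,
$$I(X_1;X_2)+g_1(T)+g_2(T)=H(X_1,W_T)+H(X_2,W_T)-H(X_1,X_2)\ge|T| .$$
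This proves $\Delta_2\ge\sum_it_i$.

Now fix a file. Join two labels by an edge if together they determine it. Then $d$ is the degree in this graph, and $t=\mathbb E[\mathbf 1_{\rm edge}\min\{d(1),d(2)\}]$. From $\min\{d,d'\}\ge1-(1-d)-(1-d')$ we get
$$t\ge1-3y_2+2\,\mathbb E(1-d(1))^2\ge1-3y_2+2y_3 .$$

For the second bound we may assume $u>0$, since $t=1$ otherwise. Labels that determine the file on their own have total probability $q=1-u$ and degree $1$. Conditioned on the other labels, the graph has edge density $\gamma=1-v^2/u^2$. Let $\tilde d$ and $\tilde t$ be the analogues of $d$ and $t$ for this conditioned graph. On its vertices $d=q+u\tilde d$, so
$$t=q^2+2qu(q+u\gamma)+u^2(q\gamma+u\tilde t)=1-3v^2+2v^3-\Gamma+u^3\tilde t .$$
Assign each edge of the conditioned graph to its endpoint of smaller degree, splitting ties equally. The assigned degree $d^-$ is at most $\tilde d$ and has mean $\gamma/2$. Thus $\tilde t=2\,\mathbb E[d^-\tilde d]\ge2\,\mathbb E(d^-)^2\ge\gamma^2/2$. Finally,
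$$u^3\gamma^2/2=(u-v)^2(u+v)^2/(2u)\ge\Gamma/2 .\qquad∎$$

We also need three estimates for the Poisson law.

**Lemma 6.** *For every $x>0$:*

*(i) $\sum_{n\ge3}a_n\le\theta^*$;*

*(ii) $w_3+w_5+w_7+\dots\le2\theta^*/9$;*

*(iii) $xe^{-x\zeta}\le1-\zeta/2$ for $1-\eta\le\zeta\le1$.*

*Proof.* First, $x^2\eta\le1$. This is clear for $x\le1$. For $x>1$ put $s=x(1-\eta)$. Then $\eta=e^{-s}$ and $x^2\eta=(s/2)^2/\sinh^2(s/2)\le1$.

It follows that $x\eta\le\sqrt\eta\le(1+\eta)/2$, which is (iii) at $\zeta=1-\eta$. At $\zeta=1$, (iii) holds because $xe^{-x}\le1/e$. Convexity in $\zeta$ gives the rest of (iii).

Next, $e^\alpha-1\le\alpha+(e-2)\alpha^2$ on $[0,1]$. Therefore $e^x-1/\eta=(e^{x\eta}-1)/\eta\le x+e-2$, that is,
$$\frac{\theta^*}{a_1}=\frac1\eta\ge(3-e)+\sum_{k\ge2}\frac{x^k}{k!}. \tag{10}$$
This gives (i). For (ii) we must show that $\frac92\sum_{k\ge2\text{ even}}x^k/(k+1)!$ is at most the right side of (10). The terms of degree at least four can be compared one by one. For the others, $x^2/4-x^3/6\le1/12<3-e$. ∎

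**Theorem 7.** *Suppose that none of the numbers $\theta_i=\nu/p_i$ from Theorem 1 lies in the open interval $(\max\{a_1,a_2\},\theta^*)$. Then every code with average capacity $C$ has $P_{\rm e}\ge P^*(C)$.*

*Proof.* We assign to each file a charge $\hat c$, in such a way that the charges add up to at most $C$. We then show that
$$f(z)+\theta\hat c\ge\Lambda(\theta) \tag{11}$$
for every $\theta>0$ outside the interval. This suffices, because it gives
$$P_{\rm e}+\nu C\ge\sum_ip_i\Lambda(\theta_i)=P^*(C)+\nu C .$$

*Step 1: the charges.* For each file define
$$s_2=0,\qquad s_3=\tfrac12(t-1+3y_2-2y_3),\qquad s_{n+2}=s_n+y_ny_2-y_{n+2}.$$
For all $n\ge2$,
$$H_n\le\frac n2H_2+\sum_i\Big(h_{i,n}-\frac n2h_{i,2}-s_{i,n}\Big).$$
Indeed, this is trivial for $n=2$, it is Lemma 5 for $n=3$, and (9) with $l=2$ carries it from $n$ to $n+2$. Now use $H_n\ge\sum_ih_{i,n}$ and $H_2\le2C-\sum_ih_{i,1}^2$. We obtain
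$$C\ge\sum_i\Big(c_{0,i}+\frac{s_{i,n}}n\Big),\qquad c_0=1-u+\frac{u^2-v^2}{2}.$$
Average these inequalities with weight $a_n/\theta^*$ for $n\ge3$ and the remaining weight on $n=2$. This is possible by Lemma 6(i). The result is $C\ge\sum_i\hat c_i$, where
$$\hat c=c_0+\frac1{\theta^*}\sum_{n\ge3}w_ns_n .$$

By Lemma 1, $y_{n+2}\le y_ny_2$ and $y_n\le v^n$ for $n\ge2$. Lemma 5 and induction now show that $s_n\ge0$, and that
$$s_n\ge v^n-y_n-\mathbf 1_{\{n\text{ odd}\}}\,\Gamma/4 .$$
Put $G=\sum_{n\ge3}w_n(v^n-y_n)\ge0$. With Lemma 6(ii) we conclude that
$$\hat c\ge c_0,\qquad \hat c\ge c_0+\frac G{\theta^*}-\frac\Gamma{18},\qquad f(z)=e^{-x(1-v)}+a_1(u-v)-G. \tag{12}$$

*Step 2: small $\theta$.* We have $f(z)+\theta\hat c\ge e^{-x}+a_1u+a_2v^2/2+\theta c_0$. If $\theta\le a_1$, this is at least $e^{-x}+\theta$, because $c_0\ge1-u$. That is the value of $f+\theta c$ at the profile $(0,0,\dots)$. If $\theta\le a_2$, the bound does not increase when $v$ is replaced by $0$. It then equals the value of $f+\theta c$ at the profile $(u,0,0,\dots)$. In both cases (11) follows.

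*Step 3: $\theta^*\le\theta\le x$.* Write $\theta=xe^{-x(1-\zeta)}$ with $1-\eta\le\zeta\le1$. We compare with the constant profile $\zeta$, whose value is $\Lambda_0=e^{-x(1-\zeta)}+\theta(1-\zeta)\ge\Lambda(\theta)$. In (12) the terms with $G$ have a non-negative total, since $\theta\ge\theta^*$. Also $a_1/\theta=e^{-x\zeta}$ and $c_0=1-v-\int_v^u(1-\alpha)\,d\alpha$. Hence
$$\frac{f(z)+\theta\hat c-\Lambda_0}{\theta}\ge I-\frac\Gamma{18},\qquad I=\int_v^\zeta\big(1-e^{x(\alpha-\zeta)}\big)d\alpha+\int_v^u\big(e^{-x\zeta}-1+\alpha\big)d\alpha .$$

It remains to show that $I\ge\Gamma/18$. Since $1-\zeta\le\eta$, we have $e^{-x\zeta}\ge1-\zeta$. Let $\alpha_0$ be the point of $[v,u]$ nearest to $\zeta$. The first integral does not increase if its upper limit is replaced by $\alpha_0$. For $\alpha_0<\alpha<u$, the second integrand is at least $\alpha-\alpha_0$. For $v<\alpha<\alpha_0$, the two integrands add up to
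$$k(\alpha)=\alpha-e^{-x\zeta}(e^{x\alpha}-1).$$
The function $k(\alpha)/\alpha$ is concave. It is non-negative at $\zeta$, and its limit at $0$ is at least $\zeta/2$ by Lemma 6(iii). So $k(\alpha)\ge\alpha(\zeta-\alpha)/2\ge\alpha(\alpha_0-\alpha)/2$ on this range. Put $\psi(\alpha)=(\alpha-v)\sqrt{\alpha+2v}$. Integration gives
$$I\ge\frac{\psi(\alpha_0)^2}{12}+\frac{(u-\alpha_0)^2}{2}.$$
For $v<\alpha\le1$ we have $\psi'(\alpha)^2=9(\alpha+v)^2/(4(\alpha+2v))\le3\alpha\le3$. Thus
$$\sqrt\Gamma=\psi(u)\le\psi(\alpha_0)+\sqrt3\,(u-\alpha_0).$$
The Cauchy–Schwarz inequality now gives $\Gamma\le(12+6)I$, as required.

*Step 4: $\theta>x$.* Since $\hat c\ge0$, Step 3 at $\theta=x$ gives $f(z)+\theta\hat c\ge1\ge\Lambda(\theta)$. ∎

For $x>1$ the theorem covers files with $a_1<\theta_i\le a_2$, which are coded by Lemma 2. For example, if all files are equally popular and $C/L\ge(1+x^{-2})/2$, the large library optimum over all codes is
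$$e^{-x}\Big(1+x\big(1-\sqrt{2C/L-1}\big)\Big).$$

### 7.3 When coding helps

**Theorem 8.** *Let $\bar q$ be the optimal uncoded placement (2).*

*(a) If no $\bar q_i$ lies in $(\eta,1)$, then no code with average capacity $C$ has a smaller miss probability than $\bar q$. The same holds for every $M$-fold library.*

*(b) If some $\bar q_i$ lies in $(\eta,1)$, there is $\varepsilon>0$ such that, for all $M$ and $N$, every per-file code for the $M$-fold library has $P_{\rm e}\ge P^*(C)+\varepsilon$. For large $M$, the layered code of Theorem 2 therefore beats $\bar q$ and all other per-file codes.*

*Proof.* The minimizer of $e^{-xq}+\theta q$ on $[0,1]$ lies in $(\eta,1)$ exactly when $a_1<\theta<\theta^*$.

(a) No ratio $\bar\nu/p_i$ lies in $(a_1,\theta^*)$. By Lemma 2, $z(\bar\nu/p_i)$ is constant, so it equals $1-\bar q_i$. We may therefore take $\nu=\bar\nu$ in Theorem 1. Then $\bar q$ attains $P^*(C)$, and Theorem 7 applies. The $M$-fold library has the same ratios.

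(b) Some $\theta_i$ lies in $(a_1,\theta^*)$. Otherwise the solution of Problem 1 would be uncoded, with no caching probability in $(\eta,1)$, and by uniqueness it would equal $\bar q$.

In a per-file code, let $Y_j\in[0,1]$ be the entropy of the share of a given file in cache $j$. The file is missed by $n$ caches whenever $Y_1+\dots+Y_n<1$. Also, the means $\mathbb EY_1$ of all files add up to at most the capacity. So for every $M$ and $N$ we have $P_{\rm e}+\nu C\ge\sum_ip_i\Lambda_1(\theta_i)$, where
$$\Lambda_1(\theta)=\min\Big\{\sum_{n\ge0}w_n\Pr(Y_1+\dots+Y_n<1)+\theta\,\mathbb EY_1\Big\}.$$
The minimum is over i.i.d. variables in $[0,1]$. It is attained, because the set of laws is weakly compact and the objective is lower semicontinuous.

Take a minimizer. Let $z_n^n=\Pr(Y_1+\dots+Y_n<1)$ and $q_1=1-z_1$. Apply Lemma 4 to the deficit $e(A)=(1-\sum_{j\in A}Y_j)_+$, and telescope as in (3) with $H_n=1-\mathbb Ee([n])$. For $n=1$ use the sharper estimate
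$$\Delta_1=\mathbb E(Y_1+Y_2-1)_+\ge q_1^2+2q_1(\mathbb EY_1-q_1).$$
This gives $\mathbb EY_1\ge c(z)+q_1(\mathbb EY_1-q_1)$. In particular, $\Lambda_1\ge\Lambda$.

By Theorem 1, equality forces $z=z(\theta)$, $\mathbb EY_1=c(z)$ and $q_1(c(z)-q_1)=0$. For $a_1<\theta<\theta^*$ this contradicts Lemma 2, which gives $c(z(\theta))>q_1>0$. So we can take $\varepsilon=\sum_ip_i(\Lambda_1(\theta_i)-\Lambda(\theta_i))>0$. ∎

## 8 Numerical Evaluation

We illustrate the results for equally popular files, where $\bar q_i=C/L$. By Theorem 8, uncoded placement is optimal for large libraries exactly when $C/L\le\eta$. The threshold $\eta$ is $0.417$ at $x=1.5$, $0.203$ at $x=2$ and $0.060$ at $x=3$. If a cache holds one percent of the library, no code improves on uncoded placement up to $x\approx4.65$. At every higher density the layered code does.

For integer $x$ and $\theta=a_x$, the solution (6) is simply $q_n=a_n/a_x$ for $n\le x$. The table lists the corresponding capacities and the large library miss probabilities. The fourth column is the best strategy of [1] with the same coded allocation in every cache, for large $N$.

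| $x$ | $C/L$ | uncoded | same allocation in every cache | layered |
|---|---|---|---|---|
| 2 | 0.625 | 0.287 | 0.338 | 0.271 |
| 3 | 0.481 | 0.236 | 0.224 | 0.191 |
| 4 | 0.386 | 0.213 | 0.192 | 0.145 |
| 5 | 0.321 | 0.201 | 0.145 | 0.114 |

In every row the last entry is optimal among two-stage codes. In the first row it is optimal among all codes, by Theorem 7.

## 9 Discussion

One cost function, given by (4), governs the storage needed in several quite different settings. The layered code attains it for large libraries. It is a lower bound for two-stage codes and for linear codes with independent packets, and the inequality behind the second bound yields the constant $\pi/4$ for random access. For arbitrary codes we have located the exact boundary between the large libraries that benefit from coding and those that do not.

We have not determined the optimum over all codes when some $\theta_i$ lies strictly between $\max\{a_1,a_2\}$ and $\theta^*$. There we have only the factor $2\ln2$ of Theorem 6, and we do not claim that the layered code is optimal. The concavity argument of Lemma 3 uses the fact that packets arrive one at a time, and it does not extend to arbitrary correlated batches. The exact random access constant, between $\pi/4$ and about $0.7869$, also remains open. Finally, our results concern static placements that ignore the positions of the caches. It would be useful to know whether a dynamic rule as simple as the LRU policy of [1] can maintain the layers without knowing the popularities.
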